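# The First-Order Part of Sum Deep Homomorphism Networks Has No Effective First-Order or ReLU Syntax

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deep Homomorphism Networks (DHNs) pass messages along the matches of conjunctive queries. Ten Cate et al. proved that max-aggregation DHNs capture the unary negation fragment of first-order logic (FO), and that sum-aggregation DHNs contain a larger fragment, UQAFO. We show that every effective FO lower bound of this kind can be strictly improved, so none is tight. Take any recursively enumerable set of FO formulas that are each equivalent to some DHN, with arbitrary patterns and functions. We compute an FO property that the set misses and that a connected sum-DHN with truncated ReLU activations expresses. The same holds for every recursively enumerable set of FO-definable DHNs with rational ReLU functions and sum, mean or max aggregation. Both results hold already on unlabelled undirected graphs of degeneracy two.

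## 1 Introduction

A central result about graph neural networks (GNNs) identifies their first-order part. Without global readout, they express exactly those FO vertex properties that are definable in graded modal logic [1]. Thus one grammar generates all queries that can be evaluated both in FO and by a GNN. Many related correspondences are surveyed in [11].

Deep Homomorphism Networks [13] aggregate over homomorphisms from arbitrary patterns, which makes them a natural model for relational data. Ten Cate et al. [4] found exact logics for several variants. DHNs with max aggregation correspond to the unary negation fragment. Their embedding-based counterparts, max-DENs, correspond to the unary quantifier alternation fragment UQAFO. On databases of bounded degree, connected sum-DHNs correspond to the connected part of a graded modal logic, GHML.

For sum aggregation on unbounded degree, the results of [4] form an ascending chain. Sum-DHNs express the unary negation fragment with counting, and also an FO property outside it, local transitivity. UQAFO absorbs this property, but sum-DHNs express a further FO property outside UQAFO, PQR-order. An exact characterization is left open. One may hope to complete the chain, either by enlarging the grammar or by designing an architecture that goes beyond max-DENs while remaining translatable into FO, and hence into SQL.

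**Contributions.** We prove that neither approach can succeed.

On the side of logic, no recursively enumerable (r.e.) set of FO formulas defines exactly the FO properties of sum-DHNs. The formulas in the set may rely on networks with patterns of unbounded size and arbitrary functions, and no effective translation into networks is assumed. The missing property is nevertheless expressed by a connected simple sum-DHN, which uses only truncated ReLUs and has no global readout. The result extends to HML+C, the counting logic that serves as an upper bound in [4].

On the side of networks, no r.e. set of rational ReLU networks with sum, mean and max aggregation expresses exactly these properties. Here no effective translation into FO is assumed. In both cases, a missing property can be computed from the enumeration.

The closest earlier results are the two separations from [4] mentioned above, each of which rules out one candidate logic. Similarly, Hauke and Wałęga [10] and Funk and Kojelis [7] give FO properties of GNNs with global readout that lie outside two-variable counting logic. Exact logics for pattern-based networks exist when multiplicities are bounded [12]. Grohe [8] and Chen et al. [5] show that some FO sentences are not determined by finitely many homomorphism counts, which concerns a single round of counting.

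Our proof borrows several ideas. Stolboushkin and Taitslin [16] refuted an effective syntax for finite queries by turning it into an enumeration of a non-enumerable set, and we follow this plan. Diophantine equations were used to analyze GNNs in [2], and the effect of symmetry-breaking identifiers on GNNs is studied in [15]. We also use a parity gadget of Cai, Fürer and Immerman [3] and the locality game of [6]. The main step is an FO condition that lets a network single out one value by counting whenever a given polynomial has no integer zero. If there is a zero, the condition also has symmetric models, and a formula of bounded quantifier rank cannot tell them from the asymmetric ones. All proofs are in the appendix.

## 2 Preliminaries

**Graphs and Logic.** Graphs are finite, simple, undirected and unlabelled, with edge relation $E$. A *classifier* accepts or rejects pointed graphs $G^v$. FO formulas used as classifiers have one free variable and may use equality. We write $\equiv_q$ for agreement on all formulas of quantifier rank at most $q$. A graph is *2-degenerate* if it can be emptied by repeatedly deleting a vertex of degree at most two. A *database* is a finite set of facts, and its *values* are the elements occurring in them.

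**Networks.** We follow [4]. A query consists of a pointed pattern $F^\bullet$, a transformation function $\mu_y$ for each vertex $y$ of $F$, and an aggregation function $\mathsf{agg}$. Given real feature vectors $\lambda$ on $G$, its result at $v$ is

$$\mathsf{agg}\,\Big\{\!\!\Big\{\prod_{y}\mu_y(\lambda(h(y)))\;\Big|\;h\in\mathsf{Hom}(F^\bullet,G^v)\Big\}\!\!\Big\},$$

computed component-wise. A layer produces new features by applying a combination function to the results of finitely many queries. A *DHN* applies finitely many layers to the empty feature vector, and then a classification function. A *DEN* uses induced embeddings in place of homomorphisms. By a *network* we mean either of these, with no restriction on the functions. Its *width* is the largest number of vertices in a pattern. It is *connected* if all its patterns are.

In a *ReLU network*, each aggregation is sum, mean or max, with value $0$ on the empty multiset. Transformation and combination functions are compositions of rational affine maps and ReLUs, and classification compares one coordinate with a rational number. A *simple sum-DHN* is the special case of a DHN in which all aggregations are sums and each transformation and combination function is one affine map followed by $\mathrm{ReLU}^*(x)=\min(1,\max(0,x))$.

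We need only one feature of the logic HML+C from [4, Section 5]. Its formulas and terms have at most one free individual variable $x$, and individual variables are bound only by counting terms. Such a term counts tuples $\bar y$, together with bounded numbers, that satisfy a conjunction of atoms and of formulas about single individuals. The *width* of an HML+C formula is the largest value of $1+|\bar y|$. A *pattern classifier* is a network or an HML+C formula.

**Counting Formulas.** The following notation is convenient for building networks. A *counting formula* has the form

$$\chi(x)\;=\;\Big(\sum_i c_i\cdot\#\bar y_i.\psi_i(x,\bar y_i)\ \ge\ c\Big).$$

Here $c_i,c\in\mathbb Z$, and each $\psi_i$ is a Boolean combination of relational atoms, equalities, and previously built counting formulas applied to single variables. The tuples $\bar y_i$ may be empty, so Boolean connectives and equations between counts are expressible.

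A counting formula is *normal* if, at every level, each $\psi_i$ is a conjunction of relational atoms and counting formulas. It is *connected* if it is normal and, at every level, the atoms of $\psi_i$ connect $x$ and all of $\bar y_i$.

**Lemma 1.**
1. *Every counting formula can be effectively converted into an equivalent normal one.*
2. *Every normal counting formula can be effectively converted into an equivalent simple sum-DHN, which is connected if the formula is.*

**Keyed Databases.** Consider a schema of unary symbols, called *tables*, and binary symbols, called *keys*. A nonempty database is *keyed* if every value lies in exactly one table and every key is a partial function.

We encode such a database $D$ as a pointed graph $G(D)$. Introduce a colour for each table, two colours $f_1,f_2$ for each key $f$, and a root colour. Number the colours $1,2,\dots$.

- Every value is a vertex, coloured by its table.
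- Every fact $f(v,v')$ gives a path $v,(v,f,1),(v,f,2),v'$, whose inner vertices have colours $f_1$ and $f_2$.
- The distinguished vertex $o$ has the root colour and is adjacent to all values.
- Finally, each vertex of colour $c$ receives $c$ pendant leaves, and the colours are forgotten.

Deleting the leaves, then the inner path vertices, and then the values shows that $G(D)$ is 2-degenerate. The vertex $o$ plays the same role as the spy point in the undecidability proof of [4].

**Lemma 2.** *From an FO sentence $\theta$ and a counting formula $\chi$ over tables and keys, one can compute an FO formula $\theta^G(x)$ and a connected counting formula $\chi^G(x)$ over graphs such that:*
1. *for every keyed database $D$, the pointed graph $G(D)$ satisfies $\theta^G$ if and only if $D\models\theta$;*
2. *if $\theta$ and $\chi$ agree on all pointed databases, then $\theta^G$ and $\chi^G$ agree on all pointed graphs.*

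**Diophantine Sets.** We use the Davis–Putnam–Robinson–Matiyasevich theorem in the following form.

**Theorem 3** ([14]). *For every r.e. set $S\subseteq\mathbb N$ there is an integer polynomial $P(y,\bar x)$ such that $i\in S$ if and only if $P(i,\bar x)$ has an integer zero.*

## 3 No Effective Syntax for Sum Aggregation

The main theorem treats formulas and networks together.

**Theorem 4.** *Let $\mathcal L$ be an r.e. set of FO formulas and ReLU networks. Assume that, on 2-degenerate graphs,*

- *every formula in $\mathcal L$ is equivalent to some pattern classifier, and*
- *every network in $\mathcal L$ is equivalent to some FO formula.*

*Then there are an FO formula, a connected counting formula and a connected simple sum-DHN such that:*
1. *the three are equivalent on all graphs;*
2. *no member of $\mathcal L$ is equivalent to them, even on 2-degenerate graphs;*
3. *they can be computed from a program that enumerates $\mathcal L$.*

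By [4, Theorem 12], both UQAFO and the set of ReLU max-DENs satisfy the assumptions. Adding the new formula to either set preserves the assumptions, so the theorem applies again.

**Corollary 5.** *Let $\mathcal K$ be HML+C, the class of sum-DENs, or any class of networks that contains the connected simple sum-DHNs. Let $\mathcal P$ be the set of FO properties of pointed graphs that are expressible in $\mathcal K$.*
1. *No r.e. set of FO formulas defines exactly the properties in $\mathcal P$.*
2. *No r.e. set of ReLU networks expresses exactly the properties in $\mathcal P$.*

*Both points also hold over 2-degenerate graphs, and over all databases with one binary relation.*

In particular, bounded degree cannot be relaxed to bounded degeneracy in the characterization by GHML [4, Theorem 7]. This is so even if we ask only for the FO properties and allow any r.e. fragment of FO in place of GHML.

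**Remark 6.** It matters that $\mathcal L$ consists of FO formulas or ReLU networks. A standard device, cf. [9], gives an abstract logic for the FO part of simple sum-DHNs. Its expressions are pairs $(\varphi,\mathcal N)$ of an FO formula and a simple sum-DHN. A pair accepts $G^v$ if $\varphi$ does and if $\varphi$ and $\mathcal N$ agree on all pointed graphs with at most as many vertices as $G$. Syntax and model checking are decidable.

An equivalent pair defines the property of $\varphi$. Any other pair accepts finitely many isomorphism types, and such a property is definable both in FO and by a counting formula. So this logic captures exactly the FO part of simple sum-DHNs. By Corollary 5, no logic with r.e. syntax that does so can be compiled into FO or into ReLU networks.

## 4 Electing a Leader by Counting

Fix $p\in\mathbb Z[x_1,\dots,x_k]$ and put $d=p(u_1-u_2,\dots,u_{2k-1}-u_{2k})$. The construction rests on the equation

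$$d^2\,(s^2+s-2s_2)+r-s=0. \tag{1}$$

We will have $s=\sum_z a_z$ and $s_2=\sum_z a_z^2$ for certain cardinalities $a_z$, and $r\ge1$. If $d\ne0$, then (1) forces one $a_z$ to exceed $s/2$. If $d=0$, then all $a_z$ may be equal.

Expand the left side of (1) as $\sum_{\nu\in P^+}\nu-\sum_{\nu\in P^-}\nu$, where $P^+$ and $P^-$ are lists of monomials with coefficient one, with repetitions allowed. Every monomial is divisible by $s$, $s_2$ or $r$, and $r$ itself occurs in $P^+$.

The schema has the tables

$$T,\ Z,\ Y,\ W,\ M_Z,\ M_Y,\ M_W,\ I_Z,\ I_Y,\ A,\ A_2,\ U_1,\dots,U_{2k},\ R,\ C,$$

and a table $K_\nu$ for every entry $\nu$ of the two lists. Let $K^+$ and $K^-$ be the unions of the tables $K_\nu$ over $P^+$ and $P^-$, respectively.

A table $Q$ *lists* a subset of $Q_1\times\dots\times Q_j$ if it has its own $j$ keys, the $i$-th is a total function $Q\to Q_i$, and no two values of $Q$ agree on all these keys. We call the values of $Q$ *rows* and identify them with the listed tuples. There are two further keys, $\mathsf{own}$ and $\mathsf{next}$.

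A database is *valid* if it satisfies the following conditions.

- **(V1)** Every value lies in exactly one table, and $\mathsf{own}$ is a total function $A\to Z$. The table $A_2$ lists exactly the pairs in $A\times A$ with equal owners.
- **(V2)** Each $K_\nu$ lists a full Cartesian product, with one factor $U_j$, $A$, $A_2$ or $R$ for each factor $u_j$, $s$, $s_2$ or $r$ of $\nu$.
- **(V3)** The key $\mathsf{next}$ is a bijection from $K^+\cup C$ onto $K^-\cup C$.
- **(V4)** For $X\in\{Z,Y,W\}$, the table $M_X$ lists a subset of $T\times X\times X$ that defines, for each $t\in T$, a permutation $x\mapsto t\cdot x$ of $X$. For all $z,z'\in Z$, exactly one $t$ satisfies $t\cdot z=z'$.
- **(V5)** For $X\in\{Z,Y\}$, the table $I_X$ lists a subset of $X\times W$. If $(x,w)\in I_X$ and $t\in T$, then $(t\cdot x,t\cdot w)\in I_X$.
- **(V6)** The table $R$ is nonempty.

Call $y\in Y$ a *partner* of $z\in Z$ if no $w$ satisfies both $(z,w)\in I_Z$ and $(y,w)\in I_Y$. Let $\theta_p$ be the FO sentence

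> the database is valid, and every $z\in Z$ has a partner.

**Lemma 7.** *From $p$ one can compute a counting formula $\chi_p$ such that, if $p$ has no integer zero, then $\chi_p$ and $\theta_p$ agree on all pointed databases.*

Being a partner is a negated condition on two variables, so it is not directly available to a network. When $p$ has no zero, the network can identify the unique $z$ that owns more than half of $A$. Being a partner of this *leader* is a unary condition, and by (V4) and (V5) it suffices to examine the leader.

## 5 Test Databases and Symmetric Databases

Let $n\ge2$ be even, $m\ge1$, and $b\in\{0,1\}$. Let $\Gamma\le\mathbb F_2^n$ be the group of vectors of even weight, and let $e_1,\dots,e_n$ be the unit vectors. An *$(n,m,b)$-database* consists of three parts.

**The parity part.** The tables $T,Z,Y$ are copies of $\Gamma$, and $W=[n]\times\mathbb F_2$. Put $t\cdot x=t+x$ on $Z$ and $Y$, and $t\cdot(i,c)=(i,c+t_i)$ on $W$. For each $i\in[n]$, relate $z$ to $(i,z_i)$ in $I_Z$, and relate $y$ to $(i,(y+be_1)_i)$ in $I_Y$. Name the rows of $M_X$ by pairs $(t,x)$ and the rows of $I_X$ by pairs $(x,i)$. The set of values then does not depend on $b$.

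**The arithmetic part.** Choose numbers $u_j$, $r$ and $a_z$ for $z\in Z$, all at least $m$, that satisfy (1) with $s=\sum_z a_z$ and $s_2=\sum_z a_z^2$. Let $|U_j|=u_j$ and $|R|=r$, and let $z$ own $a_z$ values of $A$. Fill $A_2$ and the tables $K_\nu$ as (V1) and (V2) require.

**The wires.** By (1) we have $|K^+|=|K^-|$. Choose a bijection $K^+\to K^-$, and join each value to its image by a $\mathsf{next}$-path with $m$ fresh inner values. These inner values form $C$.

Every $(n,m,b)$-database is keyed and valid. In it, $y$ is a partner of $z$ exactly if $y+be_1=z+(1,\dots,1)$. Since $n$ is even, the right side has even weight. Hence

$$\text{an }(n,m,b)\text{-database satisfies }\theta_p\text{ if and only if }b=0. \tag{2}$$

Such databases exist whether or not $p$ has a zero. For the *test database* $D^b_{n,m}$, take $u_j=m$, $a_0=3|\Gamma|m$, and $a_z=m$ for $z\ne0$. Then $s=(4|\Gamma|-1)m$, so $s^2+s\le16|\Gamma|^2m^2\le2s_2$. Therefore

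$$r=s+d^2(2s_2-s^2-s)$$

is at least $m$ and solves (1). Choose the wires in any computable way. For fixed $p$ and $n$, all these cardinalities are polynomials in $m$.

**Theorem 8.**
1. *From $p$ and $q$ one can compute an even number $m_0$ with the following property. Let $D$ be an $(n,m,b)$-database and $D'$ an $(n',m',b)$-database, with $m,m'\ge m_0$. If $n=n'$ or $n,n'\ge m_0$, then $G(D)\equiv_qG(D')$.*
2. *A ReLU network gives the same verdict on $G(D^b_{n,m})$ for all sufficiently large $m$. This eventual verdict is computable from $p$, $n$, $b$ and the network.*
3. *If $p$ has an integer zero, then for all even $n\ge2$ and all $m\ge1$ there are an $(n,m,0)$-database $H^0$ and an $(n,m,1)$-database $H^1$ such that no pattern classifier of width less than $n$ distinguishes $G(H^0)$ from $G(H^1)$.*

Points 1 and 2 provide decidable tests of whether a formula or a ReLU network detects the bit $b$. By Points 1 and 3, a member of $\mathcal L$ that passes its test certifies that $p$ has no zero. If $\mathcal L$ covered all FO properties of connected simple sum-DHNs, Lemma 7 would supply such a certificate for every polynomial without zeros. This is incompatible with Theorem 3.

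## 6 Conclusion and Limitations

The FO parts of GNNs without readout, of max-DHNs, and of connected sum-DHNs on bounded degree all have simple grammars. For sum-DHNs on unbounded degree, every effective FO fragment that they contain omits one of their FO properties. So does every effective family of FO-definable ReLU networks. Some gap like the one between UQAFO and sum-DHNs is therefore unavoidable.

**Limitations.** The missing properties are artificial, and the size of their patterns depends on $\mathcal L$. Our results do not exclude a logic for all of sum-DHNs that goes beyond FO. The witnesses use sums, so we obtain nothing about the FO part of DHNs that use only mean aggregation. The network half of Theorem 4 is proved only for rational ReLU functions. We have not settled the question on planar graphs or on graphs of bounded treewidth.

## A Proofs for Section 2

### A.1 Proof of Lemma 1

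The indicator of a Boolean combination is an integer polynomial in the indicators of its constituents. Expanding this polynomial turns each count into an integer combination of counts of conjunctions. Equalities are then removed by identifying variables, always keeping $x$. Doing this at every level proves Point 1.

For Point 2, we evaluate subformulas from the inside out and store their truth values as coordinates in $\{0,1\}$, as in [4]. A one-vertex pattern carries the existing coordinates to the next layer.

To compute $\#\bar y.\psi$, take the pattern with vertices $x,\bar y$ whose facts are the relational atoms of $\psi$. If $\psi$ requires the subformulas with indices in $J$ to hold at $y$, put

$$\mu_y(\lambda)=\mathrm{ReLU}^*\Big(\sum_{j\in J}\lambda_j-|J|+1\Big).$$

Sum aggregation returns the desired count. For integer counts $t_i$, the indicator of $\sum_ic_it_i\ge c$ is $\mathrm{ReLU}^*(\sum_ic_it_i-c+1)$. The network accepts if the coordinate of the whole formula is at least $1$. If the formula is connected, so are all patterns. ∎

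### A.2 Proof of Lemma 2

In an arbitrary graph, define the *colour* of a vertex as its number of neighbours of degree one. Having a given colour is expressible in FO and by a connected counting formula. In $G(D)$ this recovers the intended colours, and leaves have colour $0$.

An *$f$-link* from $v$ to $v'$ is a walk $v,a,a',v'$ in which $a$ has colour $f_1$, $a'$ has colour $f_2$, and $v'$ has a table colour. For a pointed graph $G^o$, let $V$ be the set of neighbours of $o$ that have a table colour. Call $G^o$ *proper* if

- $o$ has the root colour and $V\ne\emptyset$;
- every $v\in V$ has exactly one neighbour of the root colour;
- for every key $f$ and every $v\in V$, at most one $f$-link starts at $v$.

Properness is expressible in FO and by a connected counting formula.

A proper graph determines a database $D(G^o)$ with value set $V$. Its tables are given by the colours, and its keys by the links between members of $V$. For keyed $D$, the graph $G(D)$ is proper and determines $D$. Let $\theta^G$ state that the graph is proper and that $D(G^o)\models\theta$. This is first-order and satisfies Point 1.

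For Point 2, make $\chi$ normal and rewrite every count $\#\bar y.\psi(x,\bar y)$ recursively as follows.

- Add a counted variable of the root colour, adjacent to $x$ and to all of $\bar y$.
- Require every variable in $\bar y$ to have a table colour, and replace table atoms by colour conditions.
- Replace each key atom by a link through two new counted variables.

The resulting formula $\chi'$ is connected. Evaluate it at a vertex $v\in V$ of a proper graph. The added root variable must take the value $o$, so $\bar y$ ranges over $V$. Every true key atom has exactly one link. By induction, all counts equal the original counts in $D(G^o)$.

Let $\chi^G$ state that the graph is proper and that some vertex of $V$ satisfies $\chi'$. If $\chi$ agrees with $\theta$, then $\chi^G$ agrees with $\theta^G$. ∎

## B Proofs for Section 3

### B.1 Proof of Theorem 4

We use Lemma 7 and Theorem 8, which are proved in Appendices C and D. For a polynomial $p$, define the *$p$-test* as follows.

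- For an FO formula of rank $q$, compute $m_0$ by Point 1 of Theorem 8. The formula passes if it distinguishes $G(D^0_{m_0,m_0})$ from $G(D^1_{m_0,m_0})$.
- For a ReLU network, let $n$ be the least even number greater than its width. The network passes if its eventual verdicts on $G(D^0_{n,m})$ and $G(D^1_{n,m})$ differ.

Passing is decidable. For networks this is Point 2 of Theorem 8.

**Claim.** *If $p$ has an integer zero, then no member of $\mathcal L$ passes the $p$-test.*

Let $\psi\in\mathcal L$ be a formula of rank $q$. On 2-degenerate graphs it is equivalent to a pattern classifier of some width $w$. Choose an even $n\ge m_0$ with $n>w$. Take $H^0,H^1$ from Point 3 of Theorem 8 for this $n$ and for $m=m_0$. Then $\psi$ agrees on $G(H^0)$ and $G(H^1)$. By Point 1, $G(H^b)\equiv_qG(D^b_{m_0,m_0})$ for both $b$. Hence $\psi$ fails the test.

Now let $\mathcal N\in\mathcal L$ be a network, with $n$ as in its test. On 2-degenerate graphs it is equivalent to a formula of some rank $q$. Let $m$ be at least the number $m_0$ for this $q$, and take $H^0,H^1$ for $n$ and $m$. By Point 3, $\mathcal N$ agrees on $G(H^0)$ and $G(H^1)$. By Point 1 with $n'=n$, it agrees on $G(H^b)$ and $G(D^b_{n,m})$. This holds for all large $m$, so $\mathcal N$ fails the test. The claim is proved.

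By Theorem 3, there is a computable sequence of polynomials $p_i$ such that $p_i$ has an integer zero exactly if machine $i$ halts on input $i$. From an enumerator of $\mathcal L$, compute the index $e$ of the following machine: on input $i$, enumerate $\mathcal L$, and halt when a member passes the $p_i$-test. Put $p=p_e$.

If $p$ had a zero, machine $e$ would halt on $e$, and some member of $\mathcal L$ would pass the $p$-test. This contradicts the claim. So $p$ has no zero. Consequently machine $e$ does not halt on $e$, and no member of $\mathcal L$ passes the $p$-test.

By Lemmas 7 and 2, the formulas $\theta_p^G$ and $\chi_p^G$ are equivalent on all graphs. Lemma 1 yields an equivalent connected simple sum-DHN. All three are computed from $p$, which proves Points 1 and 3.

By (2), $\theta_p^G$ accepts every $G(D^0_{n,m})$ and rejects every $G(D^1_{n,m})$. These graphs are 2-degenerate. A member of $\mathcal L$ that agreed with $\theta_p^G$ on them would pass the $p$-test. This proves Point 2. ∎

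### B.2 Proof of Corollary 5

Each of the classes $\mathcal K$ consists of pattern classifiers and expresses every connected counting formula. For classes containing the connected simple sum-DHNs, this is Lemma 1. Sum-DENs are as expressive as sum-DHNs by [4, Theorem 12]. A normal counting formula becomes an HML+C formula when its negative summands are moved to the other side of each inequality.

An r.e. set as in Point 1 or Point 2 would thus satisfy the assumptions of Theorem 4 and contain a classifier for the property that the theorem produces. This is a contradiction, both over all graphs and over 2-degenerate graphs.

For arbitrary databases with one binary relation $E$, replace every atom $E(x,y)$ in $\theta_p^G$ and $\chi_p^G$ by $E(x,y)\wedge E(y,x)\wedge x\ne y$. The two formulas are then equivalent on all such databases, and their meaning on graphs is unchanged. Normalization removes the inequalities by inclusion–exclusion and identification of variables, which preserves connectedness. The same contradiction follows. ∎

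## C Proofs for Section 4

We prove Lemma 7, starting with validity. Conditions (V1)–(V5) can be written as a conjunction of sentences

$$\forall\bar x\,\big(\alpha(\bar x)\to\exists!\bar y\,\beta(\bar x,\bar y)\big), \tag{3}$$

where $\alpha$ and $\beta$ are quantifier-free and $\exists!$ asserts that there is exactly one tuple. The case of empty $\bar y$ gives all universal sentences. These cover the partition into tables, the domains and ranges of keys, the absence of duplicate rows, and the equality of owners in $A_2$.

Every remaining requirement asks for a unique image, preimage or row. For example, in (V5) the formula $\alpha$ describes rows $(x,w)\in I_X$, $(t,x,x')\in M_X$ and $(t,w,w')\in M_W$, and $\beta$ describes a row $(x',w')\in I_X$.

Let $c(\bar x)$ be the number of $\bar y$ that satisfy $\beta$. Sentence (3) says that $\sum_{\bar x\models\alpha}(c(\bar x)-1)^2=0$, that is,

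$$\#\bar x\bar y\bar y'.\big(\alpha\wedge\beta(\bar x,\bar y)\wedge\beta(\bar x,\bar y')\big)-2\,\#\bar x\bar y.(\alpha\wedge\beta)+\#\bar x.\alpha=0.$$

Condition (V6) is also a counting formula. So validity is expressible by a counting formula, for every $p$.

Define

$$\mathsf{lead}(z)\;=\;Z(z)\wedge\big(2\,\#a.\mathsf{own}(a,z)-\#a.A(a)\ge1\big).$$

Let $\mathsf{met}(y)$ say that there is at least one choice of $z$, $w$ and rows $(z,w)\in I_Z$, $(y,w)\in I_Y$ with $\mathsf{lead}(z)$. Let $\chi_p$ be the conjunction of validity and

$$\#y.\big(Y(y)\wedge\neg\mathsf{met}(y)\big)\ge1.$$

Suppose that $p$ has no integer zero, and consider a valid database. Let $a_z$ be the number of values owned by $z$. By (V3) and finiteness, $|K^+|=|K^-|$. By (V1) and (V2), equation (1) therefore holds for

$$u_j=|U_j|,\qquad r=|R|,\qquad s=\sum_za_z,\qquad s_2=\sum_za_z^2.$$

Since $r\ge1$, we obtain $d^2(s^2+s-2s_2)<s$. Since $d^2\ge1$ and $s\ge0$, this implies $s^2+s-2s_2<s$. Hence $s_2>0$ and

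$$s^2<2s_2\le2s\max_za_z.$$

So some $z$ has $2a_z>s$, and there cannot be two such values. Exactly one value $z_0$ satisfies $\mathsf{lead}$, and $\chi_p$ holds if and only if $z_0$ has a partner.

Each $t\in T$ permutes $X\times W$ and maps the finite set $I_X$ into itself, hence onto itself. If $y$ is a partner of $z_0$, then $t\cdot y$ is therefore a partner of $t\cdot z_0$. By (V4), every $z$ has the form $t\cdot z_0$. Thus $z_0$ has a partner if and only if every $z$ has one. ∎

## D Proofs for Section 5

The *core* of an $(n,m,b)$-database is obtained by deleting $C$ and $\mathsf{next}$. In this appendix, distance is measured along $\mathsf{next}$ only, ignoring direction. Write $N_\rho(\bar a)$ for the set of values within distance $\rho$ of an entry of $\bar a$. A *$\rho$-match* from $\bar a$ to $\bar a'$ is a bijection $N_\rho(\bar a)\to N_\rho(\bar a')$ that sends $\bar a$ to $\bar a'$ and preserves tables and $\mathsf{next}$ in both directions.

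Given $\bar a$ and $\rho$, call a value $v$ *near* if its distance from $\bar a$ is at most $2\rho+1$, and *far* otherwise. We use three immediate facts.

- If $v$ is near, then $N_\rho(v)\subseteq N_{3\rho+1}(\bar a)$.
- If $v$ is far, then $N_\rho(v)$ and $N_\rho(\bar a)$ are disjoint and no $\mathsf{next}$-fact joins them.
- If $m>2\rho$, then $N_\rho(v)$ contains at most one core value. If it contains one, say $u$, then $v$ is determined by $u$ and its distance from $u$.

A vertex of $G(D)$ is *anchored* at the value $v$ if it is $v$, $(v,f,1)$, $(v,f,2)$, or a leaf attached to one of these. Every vertex is specified by its anchor and one of finitely many *tags*. The root and its leaves have only a tag. Which tags occur at $v$ depends only on the table of $v$. Equality and adjacency of vertices are determined by their tags and by the equalities and facts among their anchors.

### D.1 Point 1 of Theorem 8

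We use the standard translation of formulas along an interpretation. Suppose that the elements of a structure $\mathfrak A$ are tuples of at most $\ell$ elements of $\mathfrak B$, with labels from a finite set. Suppose also that the universe and relations of $\mathfrak A$ are defined in $\mathfrak B$ by fixed formulas of rank at most $c$. If $\mathfrak A'$ arises from $\mathfrak B'$ in the same way, then $\mathfrak B\equiv_{\ell q+c}\mathfrak B'$ implies $\mathfrak A\equiv_q\mathfrak A'$.

In particular, $D\equiv_qD'$ implies $G(D)\equiv_qG(D')$. It remains to prove $D\equiv_qD'$.

**Step 1: the base structure.** Let $\mathfrak B(D)$ have the sorts $[n]$, $\Gamma$, $A$, $U_1,\dots,U_{2k}$ and $R$. It has a predicate for the coordinate $1$, the relation "$\gamma_i=1$" between $\Gamma$ and $[n]$, and the owner map $A\to\Gamma$. We claim that $\mathfrak B(D)\equiv_Q\mathfrak B(D')$ if $m,m'\ge Q$ and either $n=n'$ or $n,n'>3^{Q+1}$.

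First play the Ehrenfeucht–Fraïssé game on the sorts $[n]$ and $\Gamma$. If $n=n'$, Duplicator copies each move. Otherwise, view vectors as subsets of $[n]$ and coordinates as singletons. The sets played so far, together with $\{1\}$, divide the coordinates into cells, one for each membership pattern. With $i$ rounds left, Duplicator maintains that corresponding cells have equal size, or have equal parity and both have size at least $3^{i+1}$. This holds initially because $n$ and $n'$ are even.

Let $i\ge1$ and $t=3^i$. Spoiler's set splits each cell into two parts, and Duplicator splits the corresponding cell as follows.

- If the two cells have equal size, she copies the sizes of the parts.
- Otherwise, if one of Spoiler's parts has fewer than $t$ elements, she copies its size. The two remaining parts have equal parity and more than $2t$ elements.
- Otherwise, she gives her first part $t$ or $t+1$ elements, matching the parity of his. At least $2t-1\ge t$ elements remain.

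The invariant is preserved. Her set has the same parity as his, and it is a singleton if his is, so it is a legal answer. At the end, corresponding cells are both empty or both nonempty. She therefore wins.

In the full game, she answers a move in $A$ by first playing its owner in the game above. She then picks a value with the corresponding owner, respecting equalities with earlier moves. In $U_j$ and $R$ she only respects equalities. All these sets have at least $Q$ elements, which proves the claim.

**Step 2: the core.** Each core value is a labelled tuple of elements of $\mathfrak B(D)$, of a length bounded in terms of $p$. For instance, $(i,c)\in W$ is the coordinate $i$ with label $c$. Vector addition is definable by quantifying over coordinates. So all tables and keys of the core are defined by formulas that depend only on $p$ and $b$. We can thus compute $Q$ from $p$ and $q$ such that $\mathfrak B(D)\equiv_Q\mathfrak B(D')$ makes the two cores $\equiv_q$-equivalent. Let $m_0$ be an even number greater than both $3^{Q+1}$ and $q\,3^q$.

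**Step 3: the wires.** Put $\rho_0=0$ and $\rho_{i+1}=3\rho_i+1$. In the $q$-round game on $D$ and $D'$, with $i$ rounds left, Duplicator maintains a $\rho_i$-match $g$ between the played tuples $\bar a$ and $\bar a'$. She also maintains that the restriction of $g$ to core values is a position from which she wins $i$ further rounds on the cores. Step 2 gives this initially.

Let $\rho=\rho_{i-1}$. By symmetry, assume that Spoiler plays $v$ in $D$.

*Case 1: $v$ is near.* Duplicator answers $g(v)$ and restricts $g$ to $N_\rho(\bar av)$.

*Case 2: $v$ is far and $N_\rho(v)$ contains a core value $u$.* Let $u'$ be her answer to $u$ in the core game. It lies in the same table as $u$. She answers with the value $v'$ whose distance from $u'$ equals the distance of $v$ from $u$.

This $v'$ is far. If it were near, then $N_\rho(v')$ would lie in the range of $g$. Since the extended core position is a partial isomorphism, we would have $g(u)=u'$. Following the wire gives $g(v)=v'$, so $v$ would be near too.

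*Case 3: $v$ is far and $N_\rho(v)$ contains no core value.* She answers with any far $v'$ of the same kind. To see that one exists, note that $D'$ has a wire because $K^+\ne\emptyset$. This wire has $m'-2\rho$ values whose $\rho$-ball avoids the core, and at most $(q-1)(4\rho+3)$ values are near. Since $4\rho+3\le3^q$ and $m'>q\,3^q$, a far value remains.

In Cases 2 and 3, she restricts $g$ to $N_\rho(\bar a)$ and adds the isomorphism $N_\rho(v)\to N_\rho(v')$. At most one round of the core game has been used, so the invariant holds again.

After $q$ rounds, $g$ preserves tables, $\mathsf{next}$ and all core relations. Values of $C$ occur in no other facts. Thus $g$ is a partial isomorphism, and $D\equiv_qD'$. ∎

### D.2 Point 2 of Theorem 8

Fix $p,n,b$ and write $D_m=D^b_{n,m}$. All statements below are for sufficiently large $m$. Only finitely many such conditions arise for a given network.

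Call the sets $U_j$, $R$ and $\mathsf{own}^{-1}(z)$ the *blocks*. Their number is fixed and their sizes are polynomials in $m$. A core value either belongs to the fixed parity part or is a tuple of block elements labelled by a table.

The *description* of a tuple of core values records their tables, the identity of the entries from the parity part, the block of each component, and which components coincide. It determines all core facts and equalities among the entries. Given a tuple $\bar u$, consider the core values $u$ for which $\bar uu$ has a prescribed description. Their number is either $0$ or a product of factors of the form "size of a block minus a constant", with one factor for each new component. It is therefore a computable polynomial in $m$.

Two tuples of values, possibly from different databases $D_m$, have the same *$\rho$-type* if some $\rho$-match between them preserves the description of the core values in its domain. For fixed $\rho$ and tuple length there are finitely many types, each given by a finite object.

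**Claim.** *Let $\bar a$ have $(3\rho+1)$-type $\tau$. The number of values $v$ such that $\bar av$ has $\rho$-type $\sigma$ is a polynomial in $m$, computable from $\tau$ and $\sigma$.*

The near values $v$, and the $\rho$-types of $\bar av$ for them, can be read off $\tau$.

To handle far values, let $\bar u$ list the core values in $N_\rho(\bar a)$, and assign a *profile* to every value $v$. If $N_\rho(v)$ contains a core value $u$, the profile consists of the description of $\bar uu$ and the distance from $u$ to $v$. Otherwise the profile is "middle". For far $v$, the profile and $\tau$ determine the $\rho$-type of $\bar av$.

The total number of values with a given profile is a computable polynomial. For the first kind of profile, this follows from the count of core values above. For "middle" it is $|K^+|(m-2\rho)$. The number of near values with each profile can be read off $\tau$. Subtracting it gives the number of far values with that profile, which proves the claim.

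Iterate the claim, summing over the intermediate types. For all $\rho$ and $w$, we obtain a radius $\rho'$ with the following property. From the $\rho'$-type of a single value, or of the empty tuple, we can compute polynomials that count its extensions by at most $w$ values to each $\rho$-type. Starting from the empty tuple, we can in particular decide which types occur for large $m$.

Now let $\mathcal N$ be a ReLU network of width $w$. We show by induction that for each layer there is a computable radius $\rho$ such that every feature coordinate of a vertex is a rational function of $m$ over $\mathbb Q$. This function is computable from the tag of the vertex and the $\rho$-type of its anchor, or from the tag alone if there is no anchor. The statement is vacuous for the empty initial vector.

Consider a query of the next layer, evaluated at a vertex $x$. Group the maps from its pattern to $G(D_m)$ that send the distinguished vertex to $x$ by the tags of their images and the $\rho$-type of the tuple of anchors. Three facts hold for each group.

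- Either all or none of its maps are homomorphisms, and likewise for embeddings.
- All its maps see the same input features.
- Its size is a polynomial, computable from the tag of $x$ and the $\rho'$-type of its anchor.

Rational functions over $\mathbb Q$ are effectively closed under arithmetic, and each has a computable eventual sign. We can therefore evaluate the ReLUs and products for each group, discard the groups whose size is the zero polynomial, and compute the eventual sum, mean or maximum. The combination function is evaluated in the same way. This completes the induction, with the new radius $\rho'$.

The verdict at the root compares a computable rational function with a rational threshold. It is eventually constant, and its eventual value is computable. ∎

### D.3 Point 3 of Theorem 8

**The databases.** Let $\bar x$ be an integer zero of $p$. Put $u_{2i}=m+|x_i|$ and $u_{2i-1}=u_{2i}+x_i$, so that $d=0$. Let $A$ and $R$ be copies of $\Gamma\times[m]$, with $\mathsf{own}(z,i)=z$. Then $a_z=m$ for all $z$ and $r=s$, so (1) holds.

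Let $\gamma\in\Gamma$ act trivially on $T$ and the $U_j$, by $x\mapsto\gamma\cdot x$ on $Z,Y,W$, and by translation of the first component on $A$ and $R$. On rows, let it act component-wise on the listed tuples. This preserves $M_X$ because $\Gamma$ is abelian, and it preserves $I_X$ by (V5).

Every tuple in a table $K_\nu$ has a component in $A$, $A_2$ or $R$. Hence $\Gamma$ acts freely on $K^+$ and on $K^-$. These sets have equal size, so there is a $\Gamma$-equivariant bijection between them. Use it to lay the wires, and extend the action along them.

Making the same choices for $b=0$ and $b=1$ gives $H^0$ and $H^1$. They have the same values and differ only in the key from $I_Y$ to $W$.

Every permutation of values that preserves tables extends to vertices, by moving anchors and keeping tags. So the graphs $G^b=G(H^b)$ have a common vertex set, on which $\Gamma$ acts by automorphisms of both.

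**Partial isomorphisms.** For $j\in[n]$, consider the values $(j,0),(j,1)\in W$ and the rows of $M_W$, $I_Z$ and $I_Y$ that point to one of them. Let $B_j$ be the set of vertices anchored at these values. The sets $B_1,\dots,B_n$ are pairwise disjoint, $\Gamma$-invariant, and independent of $b$. No key of a value outside $B_j$ points into $B_j$.

Let $\pi_j$ act as $e_1+e_j\in\Gamma$ on $Y$, $M_Y$ and $I_Y$, and as the identity on all other values. It keeps every vertex in its $\Gamma$-orbit.

We claim that $\pi_j$ is an isomorphism from $G^0-B_j$ to $G^1-B_j$. It clearly respects every key except possibly the one from $I_Y$ to $W$. For $i\ne j$, the row $(y,i)$ points to $(i,y_i)$ in $H^0$. In $H^1$, its image $(y+e_1+e_j,i)$ points to

$$\big(i,(y+e_1+e_j+e_1)_i\big)=(i,y_i),$$

as required.

**A bijection on tuples.** Fix a vertex $v$ and a length $w<n$. For every $j$, choose $\gamma_j\in\Gamma$ with $\gamma_j\pi_j(v)=v$. A $w$-tuple $\bar v$ with first entry $v$ avoids some $B_j$. Take the least such $j$ and put

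$$\Theta(\bar v)=\gamma_j\pi_j(\bar v).$$

All entries stay in their orbits, so $\Theta(\bar v)$ has the same least index $j$. Hence $\Theta$ is injective, and it permutes the $w$-tuples with first entry $v$. Moreover, $\bar v$ in $G^0$ and $\Theta(\bar v)$ in $G^1$ have the same equalities and adjacencies.

**Indistinguishability.** Consider a network of width less than $n$. On each graph its features are constant on $\Gamma$-orbits, because $\Gamma$ acts by automorphisms. We show by induction on the layers that each vertex has the same features in $G^0$ and $G^1$.

This is clear initially. For a query evaluated at $v$, the map $\Theta$ is a bijection between its homomorphisms into $G^0$ and its homomorphisms into $G^1$, and likewise for embeddings. Corresponding images lie in the same orbit, so they have equal features by the induction hypothesis. The two multisets being aggregated are therefore equal. So are the new features, whatever functions the network uses. In particular, the verdicts at the root coincide.

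For an HML+C formula of width less than $n$, use induction on subformulas and subterms, for all values of the number variables. In a counting term, the contribution of a tuple $(x,\bar y)$ depends only on its atoms and on the values of smaller formulas and terms at its individual entries. The bijection $\Theta$ preserves all of these, so the counts agree. The Boolean and arithmetic cases are immediate. ∎
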